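# Finite termination of the Botkin–Stoer algorithm without induction on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Botkin and Stoer gave a recursive algorithm for minimizing a strictly convex quadratic function on the convex hull of $m$ points in $R^n$. They proved by induction on the dimension that, in exact arithmetic, it stops with the optimal solution. We give a shorter, direct proof. It rests on one observation: in the whole run, with all levels of the recursion taken together, the algorithm is never called twice on the same face of the simplex of barycentric coordinates. Hence there are at most $2^m-1$ calls. For fixed $n$, the same argument bounds their number by a polynomial in $m$. A brief derivation of the $O(m\log m)$ procedure for the search direction is included.

**Keywords** Convex quadratic programming · Faces of a simplex · Recursive algorithms · Finite termination

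## 1 Formulation of the problem

Let $z^1,\dots,z^m\in R^n$ be the columns of a matrix $Z$, and write $\mathcal Z$ for the set of these points. They need not be affinely independent. For a differentiable convex function $f$ on $R^n$, we wish to

$$\text{minimize } f(x)\quad\text{subject to } x\in\operatorname{co}\mathcal Z. \tag{1}$$

Since $\operatorname{co}\mathcal Z$ is the image under $Z$ of the simplex $\Lambda:=\{\alpha\in R^m:\alpha_i\ge0,\ \sum_i\alpha_i=1\}$, it suffices to

$$\text{minimize } g(\alpha):=f(Z\alpha)\quad\text{subject to }\alpha\in\Lambda. \tag{2}$$

A *face* of $\Lambda$ is a nonempty subset obtained by requiring certain components to vanish. There are $2^m-1$ faces, including $\Lambda$ itself. The smallest face containing $\alpha$ is

$$\Lambda_\alpha:=\{\beta\in\Lambda:\beta_i=0\text{ whenever }\alpha_i=0\}.$$

At a point $\alpha$ of a face $F$, the admissible directions form the set

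$$\mathcal P_F(\alpha):=\{p\in R^m:|p|\le1,\ \alpha+\lambda p\in F\text{ for some }\lambda>0\},$$

where $|\cdot|$ is the Euclidean norm. Explicitly, the conditions on $p$ are $|p|\le1$, $\sum_ip_i=0$, $p_i\ge0$ if $\alpha_i=0$, and $p_i=0$ if the $i$th component vanishes on $F$. So $\mathcal P_F(\alpha)$ is compact. It contains $0$, and it contains a positive multiple of $\beta-\alpha$ for every $\beta\in F$. For $h\in R^m$ put

$$\omega_F(\alpha,h):=\min_{p\in\mathcal P_F(\alpha)}\langle h,p\rangle\le0. \tag{3}$$

Algorithm 4 of Botkin and Stoer (2005) combines line searches along minimizers of (3) with recursive calls on proper faces. Their theorem states that it solves (1) and (2) in finitely many steps if $f$ is strictly convex and quadratic. Their proof, the only one for this algorithm known to us, has two layers. An induction on the dimension shows that the subordinate calls return optimal points. Within the induction step, the faces used on the top level are shown to be distinct.

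The principle that strict descent forbids repetition is classical. It gives the finiteness of the nondegenerate simplex method and of the nearest point method of Wolfe (1976); see Disser and Mosis (2026) for a recent account of both. Stromberg (2023, proof of Theorem 1.4) notes for another nonrecursive method that a face left for a larger one is never revisited, and then argues by induction on the codimension. An earlier recursive method for the nearest point problem is due to Sekitani and Yamamoto (1993).

Our contribution is to apply the classical principle to all levels of the recursion at once. This removes the induction and also bounds the total number of calls. The proof is in section 3 and uses no auxiliary proposition. Section 2 only shows how a minimizer of (3) is computed, and section 4 estimates the work.

## 2 A short derivation of the projected direction

The threshold form of the solution of (3) is known; see Botkin and Stoer (2005, section 2) and Lahkar and Sandholm (2008). For the analogous projection of a point onto $\Lambda$, see Held et al. (1974) and Wang and Carreira-Perpiñán (2013). We verify the formula directly.

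After deleting the coordinates that vanish on $F$, we may take $F=\Lambda$. Number the coordinates so that the zero components of $\alpha$ are the first $r$, where $0\le r<m$, and so that $h_1\ge\dots\ge h_r$. Define

$$t_k:=\frac1{m-k}\sum_{i>k}h_i\quad(0\le k\le r),\qquad \tau:=\min_k t_k,\qquad q_i:=\begin{cases}\max\{\tau-h_i,0\},&i\le r,\\ \tau-h_i,&i>r.\end{cases}$$

**Proposition 1** *We have $\omega_\Lambda(\alpha,h)=-|q|$. If $q\ne0$, then $q/|q|$ is the only minimizer in (3). If $q=0$, then $0$ is a minimizer.*

*Proof* Among the numbers $\tau-h_1,\dots,\tau-h_r$, the negative ones come first. Therefore

$$\sum_iq_i=\max_{0\le k\le r}\sum_{i>k}(\tau-h_i)=\max_{0\le k\le r}(m-k)(\tau-t_k)=0. \tag{4}$$

Every $p\in\mathcal P_\Lambda(\alpha)$ has $\sum_ip_i=0$ and $p_1,\dots,p_r\ge0$, so

$$\langle h,p\rangle=-\sum_i(\tau-h_i)p_i\ \ge\ -\langle q,p\rangle\ \ge\ -|q|.$$

This settles the case $q=0$. Otherwise $p=q/|q|$ is admissible by (4). It makes the first inequality an equality, because $(\tau-h_i)q_i=q_i^2$. It is also the only vector in the unit ball that makes the second an equality. □

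Thus one sort and $O(m)$ further operations solve (3), for a total of $O(m\log m)$.

*Remark 1* This calculation also gives Proposition 4 of Botkin and Stoer. In our notation, and with the component $p_m$ restored, their Kuhn–Tucker system reads

$$p_i=t-h_i+\mu_i,\qquad t=t_0-\frac1m\sum_j\mu_j,$$

with $\mu_i=0$ for $i>r$ and $\min\{p_i,\mu_i\}=0$ for $i\le r$. The last condition means $p_i=\max\{t-h_i,0\}$ for $i\le r$, and the equation for $t$ means $\sum_ip_i=0$. As in (4), this becomes $\max_k(m-k)(t-t_k)=0$. So the solution is unique, with $t=\tau$ and $p=q$.

Their index $\ell$ is the first $k$ with $k=r$ or $h_{k+1}\le t_k$. Hence $h_i\le t_\ell$ for $\ell<i\le r$. For $1\le i\le\ell$ we have $h_i\ge h_\ell>t_{\ell-1}>t_\ell$, since removing a term above the mean lowers the mean. So $t=t_\ell$ solves the system, and we obtain their formula: $p_i=0$ for $i\le\ell$ and $p_i=t_\ell-h_i$ for $i>\ell$.

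## 3 Finiteness of the recursive algorithm

We restate Algorithm 4 of Botkin and Stoer with its step numbers unchanged. In place of indexed iterates we keep one current point $\alpha$. The initial call has $F=\Lambda$, and all steps are carried out exactly.

**Algorithm** (call on a face $F$, starting from $\alpha\in F$)

**Step 1:** Put $h:=\nabla g(\alpha)$ and $l:=0$.

**Step 2:** Choose a minimizer $p$ in (3). If $l=0$ and $\omega_F(\alpha,h)=0$, return $\alpha$.

**Step 3:** Put $\lambda_{\max}:=\max\{\lambda\ge0:\alpha+\lambda p\in F\}$, or $\lambda_{\max}:=0$ if $p=0$.

**Step 4:** Choose $\lambda'\in[0,\lambda_{\max}]$ minimizing $g(\alpha+\lambda p)$ on this interval.

**Step 5:** Replace $\alpha$ by $\alpha+\lambda'p$. If the number of zero components has grown, increase $l$ by one and go to Step 2.

**Step 6:** If $\Lambda_\alpha\ne F$, go to Step 7. Otherwise choose a minimizer $\alpha'$ of $g$ on the affine hull $\operatorname{aff}F$, put

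$$\rho':=\max\{\rho\le1:\alpha+\rho(\alpha'-\alpha)\in F\},$$

and replace $\alpha$ by $\alpha+\rho'(\alpha'-\alpha)$. If now $\Lambda_\alpha=F$ or $\rho'=1$, return $\alpha$.

**Step 7:** Call the algorithm on $\Lambda_\alpha$, starting from $\alpha$. Take the result as the new $\alpha$ and go to Step 1.

The original test $I'=\emptyset$, taken in the coordinates of the current simplex $F$, is our test $\Lambda_\alpha=F$. In that case the manifold $L(I')$ of the original is $\operatorname{aff}F$. The convention in Step 3 covers a zero direction, which may occur for $l>0$ and cannot move the point.

Step 6 presupposes that

$$g\text{ attains its minimum on }\operatorname{aff}F\text{ for every face }F. \tag{5}$$

This holds for strictly convex quadratic $f$, because then $f(x)\to\infty$ as $|x|\to\infty$ and the affine space $Z(\operatorname{aff}F)$ is closed.

**Theorem** *Let $f$ be a strictly convex quadratic function or, more generally, a differentiable convex function satisfying (5). For every starting point and every choice of minimizers in Steps 2, 4 and 6, the algorithm stops after finitely many steps with a solution $\alpha^*$ of (2), and $x^*=Z\alpha^*$ solves (1). No face is called twice during the run.*

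*Proof* Cut the whole run, recursive calls included, into consecutive *passes*. A pass begins at Step 1 and lasts until the next return or call. It contains at most $m$ line searches, since each jump back from Step 5 raises the number of zero components. No step increases $g$: in Step 4 the value $\lambda=0$ is allowed, and in Step 6 we have $g(\alpha')\le g(\alpha)$ and $g$ is convex. A pass on a face $F$ ends in one of two ways.

(a) *If it returns, then $\alpha$ minimizes $g$ on $F$.* For a return in Step 2, convexity and $\omega_F(\alpha,h)=0$ give $g(\beta)-g(\alpha)\ge\langle h,\beta-\alpha\rangle\ge0$ for all $\beta\in F$. For a return in Step 6 we have $\rho'=1$, since a move with $\rho'<1$ ends with a new zero component and hence with $\Lambda_\alpha\ne F$. So the point returned is $\alpha'$, which is optimal even on $\operatorname{aff}F$.

(b) *If it issues a call, then it has strictly lowered $g$.* Indeed, it did not return in Step 2, so its first line search had $\langle\nabla g(\alpha),p\rangle<0$ and $\lambda_{\max}>0$.

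Now consider any call, on a face $F$, and any call that starts later, on a face $G$. If the first has not returned when the second starts, then $G\subsetneq F$, because Step 7 only calls proper faces. If the first has returned, it left the value $g(\alpha)=\min_Fg$, by (a). By (b), the second then starts from a point of $G$ with a strictly smaller value, so

$$\min_Gg<\min_Fg. \tag{6}$$

In both cases $G\ne F$.

Hence there are at most $2^m-1$ calls. Every pass ends by starting or finishing one of them, so the run is finite. It can end only with the return of the initial call, whose result $\alpha^*$ solves (2) by (a). Since $Z\Lambda=\operatorname{co}\mathcal Z$, the point $Z\alpha^*$ solves (1). □

*Remark 2* No induction hypothesis is needed because (a) is conditional. A returned point is certified by the last pass alone, whatever the subordinate calls did before. So the argument never has to know in advance that a call returns.

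## 4 Complexity estimates

Let $N$ be the number of calls, including the initial one. The run consists of $2N-1$ passes and contains at most $m(2N-1)$ line searches.

Botkin and Stoer state no bound on $N$. Their argument excludes repetitions among the faces called directly by one call. Counting on that basis gives the bound $T_m$ defined by $T_m=1+\sum_{j=1}^{m-1}\binom mjT_j$, and $T_m\ge m!$. The Theorem gives $N\le2^m-1$. When $n$ is small, (6) gives more.

**Proposition 2** *Under the assumptions of the Theorem,*

$$N\le mM,\qquad M:=\sum_{j=1}^{n+1}\binom mj .$$

*Proof* By Carathéodory's theorem, a point in the convex hull of a subset of $R^n$ is a convex combination of at most $n+1$ of its points. Apply this to a minimizer of $f$ on the image $ZF$ of a face $F$. It shows that $\min_Fg$ is also the minimum of $g$ on a face of $F$ with at most $n+1$ vertices. So $\min_Fg$ takes at most $M$ values as $F$ varies.

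Say that a call is *terminal* if it issues no further call. Of two terminal calls, one returns before the other starts, so their minimum values differ by (6). Hence there are at most $M$ terminal calls. Every call lies on the chain of nested calls leading from the initial call to some terminal call. Such a chain has at most $m$ members, because the faces along it decrease strictly. □

For strictly convex quadratic $f$, Step 2 is carried out by Proposition 1, Step 4 minimizes a quadratic function of one variable, and Step 6 solves a consistent linear system. For fixed $n$, the exact algorithm therefore needs only polynomially many arithmetic operations, comparisons and square roots as a function of $m$. We do not claim that these bounds are sharp.
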